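# The Exact Limits of Greedy Partitioning under Score Based Compatibilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy rule for dividing $mk$ scored users into $m$ groups of size $k$. Rajkumar, Mukherjee and Tulabandhula proved that the smallest total score of its groups is at least $\frac12$ of the optimum. We show that the best possible constant is $1-\frac1e$. More precisely, for every $k\ge 17$ the worst case ratio is exactly $1-(1-\frac1k)(1-\frac1{k-1})^{k-1}$. We then consider the largest total score, for which the ratio of the same rule was known to lie between $\frac43$ and $2$ and was conjectured to be $\frac43$. We show that the best possible constant is $\frac32$. For both objectives we give explicit instances and prove a matching guarantee.

## 1 Introduction

Study groups, project teams and shared rides often have a prescribed size, and an organizer may want to make the weakest group as strong as possible. Rajkumar, Mukherjee and Tulabandhula [13] model this by giving user $i$ an *intrinsic score* $s_i$ and a pair of users the compatibility $s_is_j$. The happiness of a group then depends only on its total score, or *load*. Their minimum of averages (MoA) objective asks for a partition with the largest possible minimum load.

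They analyze the algorithm GREEDY, which takes the users in non-increasing order of score and puts each into a least loaded group that still has room. They prove that its minimum load is at least half of the optimum. In this work we determine how far that guarantee can be improved.

The natural guess is $\frac34$. This is the exact ratio both for groups of size three and for groups of unrestricted size. The guess turns out to be wrong for every $k\ge5$. The answer is governed by

$$\rho_k=1-\Big(1-\frac1k\Big)\Big(1-\frac1{k-1}\Big)^{k-1},$$

which decreases to $1-1/e\approx0.632$.

**Our Contributions**

- For every $k\ge3$, we construct an instance on which the minimum load of GREEDY is at most $\rho_k$ times the optimum.
- We prove that the minimum load is always at least $\min(\frac23,\rho_k)$ times the optimum. This gives the exact ratio for each $k\ge17$, and the exact constant $1-1/e$ over all $k$.
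- For every $k\ge3$, we construct an instance on which the maximum load is at least $\frac32-\frac1k$ times the optimum. This refutes the conjectured bound $\frac43-\frac1{3m}$ for every $k\ge6$.
- We prove that the maximum load never exceeds $\frac32$ times the optimum.

Table 1 compares these results with earlier ones.

| Group size | Minimum load | Maximum load |
|---|---|---|
| Unrestricted | $3/4$ [5, 6] | $4/3$ [7] |
| $k=3$ | $3/4$ [4] | $4/3$ [9] |
| All $k$, previously | between $1/2$ [13] and $3/4$ | between $4/3$ and $2$ |
| **All $k$, this paper** | $\mathbf{1-1/e}$ | $\mathbf{3/2}$ |
| **Given $k$, this paper** | exactly $\rho_k$ for $k\ge17$ | between $3/2-1/k$ and $3/2$ |

*Table 1: Worst case ratios of GREEDY, over all numbers of groups.*

## 2 Related Work

Without the size constraint, GREEDY is the longest processing time (LPT) rule. Graham [7] proved that its ratio for the maximum load is $\frac43-\frac1{3m}$. For the minimum load, Deuermeyer, Friesen and Langston [6] proved the bound $\frac34$. Csirik, Kellerer and Woeginger [5] sharpened this to $\frac{3m-1}{4m-2}$.

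With the size constraint, the problem is called $k$-partitioning and GREEDY is called modified LPT. For $k=3$ both of the above ratios persist, by Kellerer and Woeginger [9] and by Chen, He and Lin [4]. It has been conjectured that Graham's bound persists for every $k$. The conjecture is recorded in [14]; we have not traced its first appearance.

For general $k$, the best earlier guarantee we know for the maximum load of GREEDY is $2-\frac1m$. It follows, for example, from the recent majorization theorem of Arslan [1]. For the minimum load, He, Tan, Zhu and Yao [8] obtained an approximation factor of $\max(\frac2k,\frac1m)$. The work closest to ours is [13], whose factor $\frac12$ is the best earlier guarantee we know for GREEDY.

Other algorithms have been analyzed for the maximum load. They include the $\frac43$ approximation of Babel, Kellerer and Kotov [2], the differencing method [10], and an approximation scheme [3]. Our limits concern the greedy rule and are not hardness results.

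Our proofs are self-contained, but three of their ingredients are familiar. Weighting the items is a standard technique in the analysis of packing and scheduling rules. The recurrence that leads to $1-1/e$ is the one from greedy submodular maximization [11]. The final summation in Theorem 10 resembles the one behind the $\frac32$ stability theorems for delay equations [12, 15].

## 3 Preliminaries

Let $k\ge3$ and $n=mk$, and let the items have scores $s_1\ge\dots\ge s_n\ge0$. A *$k$-partition* divides them into $m$ groups of exactly $k$ items. Let $\mathrm{OPT}_{\min}$ be the largest minimum load of a $k$-partition, and $\mathrm{OPT}_{\max}$ the smallest maximum load.

A group is *full* if it has $k$ items. GREEDY places items $1,\dots,n$ in turn, each into a least loaded group that is not full, with arbitrary tie breaking.

If $s_m=0$, then $\mathrm{OPT}_{\min}=0$ and the maximum load of GREEDY is $s_1$, so GREEDY is optimal for both objectives. We therefore assume $s_m>0$. The first $m$ items then go to different groups. We call them *openers* and call all other items *followers*.

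The *level* of an item is the load of its group just before it is placed. Since loads only grow and full groups stay full, we have the following.

**Observation 1.** *Levels are non-decreasing over time. When an item is placed, every group that is not full has load at least the level of that item.*

**Problem Definition:** *Determine $r_k$, the infimum of the minimum load of GREEDY divided by $\mathrm{OPT}_{\min}$, and $R_k$, the supremum of its maximum load divided by $\mathrm{OPT}_{\max}$. Both range over all $m$, all scores and all runs.*

Throughout, we write $a^+=\max(a,0)$ and

$$K=k-2,\qquad q=\frac{K}{K+1},\qquad B_j=\Big(1-\frac1k\Big)q^{\,j-1}.$$

Thus $\rho_k=1-B_k$.

## 4 Maximizing the Minimum Load

### 4.1 Worst Case Instances

Our instance has classes of groups whose sizes grow geometrically. GREEDY gives each class items that would have been enough to complete all the preceding classes.

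**Theorem 2 (Limit for the Minimum Load).** *For every $k\ge3$ we have $r_k\le\rho_k$, as witnessed by an instance with $m=k^{k-2}$ groups.*

*Proof.* Define

$$x_1=\frac1k,\qquad y_j=x_1+\dots+x_j,\qquad x_{j+1}=\frac{1-y_j}{k-1}\quad(1\le j<k).$$

Then $1-y_j=B_j$ and $x_1\ge\dots\ge x_k>0$.

For $1\le j\le k-1$, class $j$ consists of $N_j$ groups with openers of score $y_j$. Here $N_1=1$ and $N_{j+1}=(k-1)(N_1+\dots+N_j)$, so there are $k^{k-2}$ groups in all. Let $P$ be the group in class 1.

We define the followers together with the run. For $j=1,\dots,k-1$:

1. While some group other than $P$ is not full and has load at most $y_j$, give an item of score $x_j$ to a least loaded such group.
2. Give an item of score $x_{j+1}$ to $P$.

Finally, fill all remaining places greedily with items of score $x_k$.

The scores are non-increasing, and $P$ has load $y_j$ during step 1 of stage $j$. So this is a run of GREEDY, and $P$ ends with load $y_k=\rho_k$.

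It remains to show that $\mathrm{OPT}_{\min}\ge1$. Let $j\le k-2$. Every group of class $j+1$ receives an item of score $x_{j+1}$ in stage $j+1$. Hence at least $(k-1)(N_1+\dots+N_j)$ followers have score at least $x_{j+1}$. This also holds for $j=k-1$, because all followers have score at least $x_k$.

Now deal out the followers from largest to smallest, $k-1$ at a time, to the openers of classes $1,2,\dots,k-1$ in that order. Each group of class $j$ gets load at least $y_j+(k-1)x_{j+1}=1$. ∎

As an example, let $k=5$ and multiply the scores by 320. There are $1,4,20,100$ openers of scores $64,128,176,212$ respectively. GREEDY forms the group $(64,64,48,36,27)$, of load $239<\frac34\cdot320$. The optimum is at least

$$64+4\cdot64=128+4\cdot48=176+4\cdot36=212+4\cdot27=320.$$

**Remark:** The ties are not essential. Lower the openers outside $P$ by distinct, arbitrarily small amounts, and follow the same recipe. No two opened groups then ever have equal loads.

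### 4.2 A Matching Guarantee

In the above instance, each follower in $P$ closes a $\frac1{k-1}$ fraction of the remaining gap to the target load 1. The next lemma shows that a follower can close less of the gap to the optimum only if an earlier item of its group was considerably larger.

**Lemma 3.** *Let $P$ be a group formed by GREEDY, with scores $x_1\ge\dots\ge x_k$ and partial sums $y_i=x_1+\dots+x_i$. Fix $1\le j<k$ and put*

$$x=x_{j+1},\qquad y=y_j,\qquad g_i=\min(x_i,y/2),\qquad M=\max_{1\le i\le j}(y_i+g_i).$$

*Then*

$$\mathrm{OPT}_{\min}\le\max\Big\{y+(k-1)x,\ M+\Big(k-\frac52\Big)x\Big\}.$$

*Proof.* Suppose not, and let $\tau=\mathrm{OPT}_{\min}-(k-2)x$. Then

$$\tau>y+x\ge2x,\qquad M<\tau+x/2.\tag{1}$$

Call an item *early* if it is placed before the $(j+1)$-th item of $P$. Early items have score at least $x$ and level at most $y$. All other items have score at most $x$.

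We will weight the early items so that, for some $C$, every greedy group weighs at most $C$, the group $P$ weighs less than $C$, and every optimal group weighs at least $C$. This is a contradiction. For the rest of the proof, greedy groups are restricted to their early items.

For $1\le i\le j$, *phase $i$* consists of the items placed strictly between the $i$-th and $(i+1)$-th items of $P$. They have score at most $x_i$ and level at most $y_i$. Every early follower outside $P$ belongs to a phase.

Call an item *big* if its score exceeds $y/2$, and *small* otherwise. A group with two big items has load above $y$ and receives no further early item. So each greedy group other than $P$ is of one of three kinds:

- a *singleton*;
- a *big pair*, consisting of two big items;
- an *ordinary* group, with at least two items, of which the last is small.

**Step 1: Rounding.** Let $a_i$ be the first small item of phase $i$ that brings its group to load at least $\tau$, if there is one. Let $\alpha_i\le g_i$ be its score. Its level is at least $\tau-\alpha_i>0$.

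Round up to $\alpha_i$ every item of phase $i$ that comes after $a_i$ and is last in its group. Write $\hat s_v$ for the score of item $v$ after rounding.

Only last items of ordinary groups are affected, and every ordinary group has rounded load at most $M$. Suppose an ordinary group has rounded load at least $\tau$ and its last item $u$ is in phase $i$. Then $a_i$ exists and $\hat s_u=\alpha_i$, since either $u$ was rounded or $u=a_i$.

**Claim 4.** *If $a_i$ exists and an early item $v$ has $s_v\ge\tau-y_i$, then $\hat s_v\ge\alpha_i$.*

*Proof.* This is clear unless $v$ comes after $a_i$, so assume that it does. By (1), $y_{i+1}\le y+x<\tau$, and hence $s_v>x_{i+1}$. So $v$ is in phase $i$. Its level is at least that of $a_i$, so it brings its group to load at least

$$(\tau-\alpha_i)+(\tau-y_i)\ge2\tau-M>\tau-x/2>y.$$

Thus $v$ is last in its group and was rounded to $\alpha_i$. ∎

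**Step 2: Discounting.** If no big pair has load at least $\tau$, let $\beta=\tau/2$. Otherwise take the last such pair to be completed, and let $\beta\in[\tau/2,y]$ be the score of its opener. In both cases $\tau-\beta>x$, by (1). Put $\Delta=2\beta-\tau\ge0$ and define the non-decreasing function

$$\varphi(s)=\begin{cases}s,& s\le\tau-\beta,\\ \tau-\beta,&\tau-\beta\le s\le\beta,\\ s-\Delta,& s\ge\beta.\end{cases}$$

**Claim 5.** *Every greedy group satisfies at least one of the following.*

*(a) It is a big pair with both scores at most $\beta$.*

*(b) Its opener $b$ has $\varphi(s_b)=s_b-\Delta$, and it is not a big pair of load at least $\tau$.*

*Proof.* If no big pair has load at least $\tau$, then $\Delta=0$ and (b) always holds.

Otherwise, consider the moment when the pair defining $\beta$ is completed, by an item of level $\beta$. All items placed so far are big. A group with two items at this moment is therefore a big pair. Its opener has score at most $\beta$ by Observation 1, so it satisfies (a).

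Every other group has only its opener, whose score is at least $\beta$ by Observation 1. It satisfies (b), by the choice of the pair. ∎

**Step 3: Weights.** Define

$$C=\tau-\Delta-x=2(\tau-\beta)-x>0,\qquad w_0(v)=\varphi(\hat s_v)-x/2.$$

Every early item has $w_0(v)\ge x/2$. Also, $w_0(v)\le C/2$ if $\hat s_v\le\beta$, and $w_0(v)\ge C/2$ if $\hat s_v\ge\tau-\beta$.

The weight $w$ equals $w_0$, with two exceptions.

- The item of a singleton has weight $C$.
- If an ordinary group consists of two items $(b,u)$ and has rounded load at least $\tau$, we call its opener $b$ a *leader* and set $w(b)=C-w_0(u)$.

In the second case $\hat s_u\le y/2\le\beta$. Moreover $w_0(b)+w_0(u)\le M-\Delta-x<C+x/2$, by Claim 5 and (1). Hence every leader satisfies

$$w(b)\ge C/2,\qquad w(b)\ge w_0(b)-x/2.\tag{2}$$

In particular, all weights are non-negative.

**Step 4: Greedy groups.** Singletons and groups with a leader weigh exactly $C$. Groups satisfying Claim 5(a) weigh at most $C$. The remaining groups satisfy Claim 5(b), and (1) gives the following bounds.

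- The group $P$ weighs at most $y-\Delta<C$.
- Any other group with two items has rounded load below $\tau$, so it weighs at most $\tau-\Delta-x=C$.
- Any other group with at least three items weighs at most $M-\Delta-3x/2<C$.

The total weight is therefore less than $mC$.

**Step 5: Optimal groups.** Consider a group of an optimal partition, and let $r$ be its number of early items. Their scores sum to at least

$$\mathrm{OPT}_{\min}-(k-r)x=\tau+(r-2)x.$$

Since $\tau>2x$, we have $r\ge1$. If the group contains the item of a singleton, it weighs at least $C$. This covers $r=1$, because an item of score at least $\tau-x>y$ forms a singleton.

Now assume that $r\ge2$ and that the group contains no such item. Then

$$\sum_v w_0(v)\ge C+(r-2)x/2,\tag{3}$$

where the sum is over its early items. Indeed, if two of them have rounded score at least $\tau-\beta$, each of these contributes at least $C/2$, and the others contribute at least $x/2$ each. Otherwise $\varphi$ reduces at most one score, by at most $\Delta$. The sum is then at least $\tau+(r-2)x-\Delta-rx/2$, which equals the right side of (3).

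By (2) and (3), the group weighs at least $C$ if it has no leader, if it has at least two leaders, or if it has one leader and $r\ge3$.

In the remaining case its early items are a leader $b$ and a non-leader $v$, with $s_b+s_v\ge\tau$. Let $(b,u)$ be the greedy group of $b$, with $u$ in phase $i$. Then $s_b\le y_i$, so Claim 4 gives $\hat s_v\ge\alpha_i=\hat s_u$. Thus $w(b)+w(v)\ge w(b)+w_0(u)=C$.

The total weight is therefore at least $mC$, contradicting Step 4. ∎

We next show that the larger item in Lemma 3 compensates for the slow steps after it.

**Theorem 6 (Guarantee for the Minimum Load).** *For every $k\ge3$, $r_k\ge\min(\frac23,\rho_k)$.*

*Proof.* Scale so that $\mathrm{OPT}_{\min}=1$. Let $P$ be a greedy group with final load below $\frac23$. Use the notation of Lemma 3 and put $z_j=1-y_j$, so that every $z_j>\frac13$. We prove by induction that $z_j\le B_j$. The case $j=k$ gives $y_k\ge\rho_k$, as required.

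Some optimal group avoids the first $m-1$ items. Hence $x_1\ge s_m\ge1/k$, that is, $z_1\le B_1$.

Assume the bound for all indices up to $j$, and write $Z=z_{j+1}$ and $x=x_{j+1}$. If $z_j\le(k-1)x$, then $Z=z_j-x\le qz_j\le B_{j+1}$. So assume $z_j>(k-1)x$, which means

$$x<Z/K.\tag{4}$$

Let $\kappa=K-\frac12$. Lemma 3 gives an index $i\le j$ with $z_i\le g+\kappa x$, where $g=g_i$. Let $t=j+1-i\ge1$. Since scores are non-increasing, $z_i\ge Z+tx$. Therefore

$$g\ge Z-(\kappa-t)x.\tag{5}$$

If $i\ge2$, then $x_i\le y_j/2$, so $g=x_i$ and

$$z_{i-1}=z_i+g\ge2Z-(\kappa-2t)x.\tag{6}$$

We use three elementary estimates. By convexity, $e^\theta\le1+\frac74\theta$ on $[0,1]$, and $e^\theta\le1+\frac32\theta$ on $[0,\frac35]$. Also,

$$1/B_{j+1}=\Big(1+\frac1{K+1}\Big)\Big(1+\frac1K\Big)^j\le e^{(j+1)/K}.$$

*Case 1: $i=1$.* Here $t=j$. By $y_j\ge2g$ and (5),

$$1=Z+x+y_j\ge3Z-2(K-t-1)x.$$

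Since $3Z>1$, we must have $t+1<K$. Now (4) gives

$$1\ge Z\Big(1+\frac{2(t+1)}K\Big)\ge Ze^{(t+1)/K}\ge Z/B_{j+1}.$$

*Case 2: $i\ge2$ and $2t<K$.* Here $\kappa-2t>0$, so (4) and (6) give

$$z_{i-1}\ge Z\Big(1+\frac{2t+1/2}K\Big)\ge Z\Big(1+\frac1K\Big)^{t+1}.$$

For $t=1$, the last inequality holds because $K\ge3$. For $t\ge2$, it follows from $(t+1)/K\le\frac35$ and $2t+\frac12\ge\frac32(t+1)$. By induction, $Z\le q^{t+1}B_{i-1}=B_{j+1}$.

*Case 3: $i\ge2$ and $2t\ge K$.* Inequalities (4)–(6) give $g\ge Z/2$ and $z_{i-1}\ge2Z$. If $i\ge3$, then $1=y_{i-1}+z_{i-1}\ge2g+2Z\ge3Z$, which is false. So $i=2$ and $j+1=t+2$. Adding (5) and (6),

$$1=x_1+z_1\ge g+z_1\ge3Z-(2K-1-3t)x.$$

Since $3Z>1$, we obtain $3t\le2K-2\le4t-2$. Hence $t\ge2$, $K\ge4$ and $t+2\le(2K+4)/3\le K$. By (4),

$$1\ge Z\Big(1+\frac{3t+1}K\Big)\ge Z\Big(1+\frac74\cdot\frac{t+2}K\Big)\ge Ze^{(t+2)/K}\ge Z/B_{j+1}.$$

In each case $Z\le B_{j+1}$, which completes the induction. ∎

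**Theorem 7 (Exact Ratio for the Minimum Load).** *For every $k\ge17$ we have $r_k=\rho_k$. Moreover, $\inf_k r_k=1-1/e$.*

*Proof.* Both $1-\frac1k$ and $(1-\frac1{k-1})^{k-1}$ increase with $k$, so $\rho_k$ decreases to $1-1/e$. Since $\rho_{17}=0.6648\ldots<\frac23$, the statement follows from Theorems 2 and 6. ∎

**Remark:** The proof of the factor $\frac12$ in [13] measures a group by its load, as we have done. The happiness defined there is $\frac1{k^2}\sum_{i,j\in S}s_is_j$, the squared load divided by $k^2$. On that scale their proof gives $\frac14$, and Theorem 7 gives the exact constant $(1-1/e)^2\approx0.3996$. The factor $\frac12$ does not hold on the squared scale for any $k\ge8$, since $\rho_8^2<0.494$.

## 5 Minimizing the Maximum Load

### 5.1 Worst Case Instances

We now reverse the class sizes, so that groups with large openers are rare. Each class takes small items that the rarer classes need.

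**Theorem 8 (Limit for the Maximum Load).** *For every $k\ge3$ we have $R_k\ge\frac32-\frac1k$, as witnessed by an instance with $m=k^{k-2}$ groups.*

*Proof.* Let

$$u_j=\frac{k-1-j}{k(k-1)}\quad(0\le j\le k-2),\qquad u_{k-1}=u_{k-2}.$$

For $0\le j\le k-2$, class $j$ consists of $N_j$ groups with openers of score $(j+1)/k$. Here $N_{k-2}=1$ and $N_{j-1}=(k-1)(N_j+\dots+N_{k-2})$, so there are $k^{k-2}$ groups in all.

First supply items of score $u_0=1/k$ until every load equals $(k-1)/k$. A group of class $j$ then has $j+1$ free places. Next, for $r=0,\dots,k-2$:

1. Give an item of score $u_r$ to each group of class greater than $r$.
2. Give an item of score $u_{r+1}$ to each group of class $r$, which fills it.

The scores are non-increasing. At the start of round $r$, the groups that are not full are those of class at least $r$, and their loads are equal. So this is a run of GREEDY. The group of class $k-2$ ends with load

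$$\frac{k-1}k+\sum_{r=0}^{k-2}u_r=\frac32-\frac1k.$$

It remains to show that $\mathrm{OPT}_{\max}\le1$. For $j\ge1$, every group of class $j-1$ receives an item of score $u_j$. Hence at least $(k-1)(N_j+\dots+N_{k-2})$ followers have score at most $u_j$. This also holds for $j=0$, because all followers have score at most $u_0$.

Deal out the followers from smallest to largest, $k-1$ at a time, to the openers of classes $k-2,\dots,0$ in that order. Each group of class $j$ gets load at most $(j+1)/k+(k-1)u_j=1$. ∎

For $k=6$ this gives ratio $\frac43$, which already exceeds $\frac43-\frac1{3m}$. For $k=7$ it gives $\frac{19}{14}>\frac43$.

**Remark:** Again the ties are not essential. It suffices to raise the openers by distinct, arbitrarily small amounts, with larger amounts for lower classes.

### 5.2 A Matching Guarantee

We first show how the size constraint limits the score of a follower.

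**Lemma 9.** *Just before a follower of score $x$ is placed, some group that is not full satisfies $b+\nu x\le\mathrm{OPT}_{\max}$. Here $b$ is the score of its opener and $\nu\le K$ is its current number of followers.*

*Proof.* Let there be $N$ groups that are not full, with opener scores $b_h$ and follower counts $\nu_h$. Exactly $\sum_h(k-1-\nu_h)$ items are still unplaced.

Choose $N$ optimal groups that together contain these $N$ openers. They contain $N(k-1)$ other items. At least $\sum_h\nu_h$ of those are already placed, and so have score at least $x$. Thus $\sum_h(b_h+\nu_hx)\le N\cdot\mathrm{OPT}_{\max}$, and the lemma follows by averaging. ∎

**Theorem 10 (Exact Constant for the Maximum Load).** *For every $k\ge3$, $R_k\le\frac32$. Consequently, $\sup_kR_k=\frac32$.*

*Proof.* Scale so that $\mathrm{OPT}_{\max}=1$, and assume that the maximum load $L$ of GREEDY exceeds 1. Some optimal group contains two of the first $m+1$ items, so $s_{m+1}\le\frac12$.

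We compare all groups with a single sequence of checkpoints. For real $\lambda$, let $\sigma(\lambda)$ be the largest score of a follower of level at least $\lambda$, or 0 if there is none. This is a non-increasing, left-continuous step function, bounded by $s_{m+1}$, with $\sigma(L)=0$. Define

$$\ell_j=L\quad(j\ge0),\qquad \ell_j=\min\{\lambda:\lambda+\sigma(\lambda)\ge\ell_{j+1}\}\quad(j=-1,-2,\dots).$$

The function $\lambda+\sigma(\lambda)$ is left-continuous and jumps only downwards. So each minimum is attained, with equality in its defining condition. Writing $d_j=\sigma(\ell_j)$, we have

$$\ell_{j+1}=\ell_j+d_j\qquad\text{for all integers }j.$$

The $d_j$ are non-increasing, so the sequence $(\ell_j)$ is concave.

Since $L>1\ge s_1$, the last item of positive score in a group of load $L$ is a follower. Its level $\lambda<L$ satisfies $\lambda+\sigma(\lambda)\ge L$. Hence $d_{-1}>0$, and $\ell_j\to-\infty$ as $j\to-\infty$.

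**Observation 11.** *For $j<0$, a follower of level below $\ell_j$ has score at least $d_j$, and leaves its group with load below $\ell_{j+1}$.*

For the first part, $d_j$ is the score of an item of higher level, which is placed later. For the second, a follower of level $\lambda<\ell_j$ leaves load at most $\lambda+\sigma(\lambda)$. This is below $\ell_{j+1}$ by the minimality of $\ell_j$.

**Claim 12.** *For every $j$, $Kd_j\le(1-\ell_{j-K})^+$.*

*Proof.* We may assume $j<0$. Apply Lemma 9 to a follower of score $d_j$ and level at least $\ell_j$. The resulting group has load at least $\ell_j$, and $b+\nu d_j\le1$.

If $b<\ell_{j-\nu}$, then $\nu$ applications of Observation 11 would put its load below $\ell_j$. Hence

$$b\ge\ell_{j-\nu}\ge\ell_{j-K}+(K-\nu)d_j,$$

which gives $\ell_{j-K}+Kd_j\le1$. ∎

**Claim 13.** *There is an index $a$ with $1\le\ell_{a+K+1}\le1+\frac12\min(1,\ell_a)$.*

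*Proof.* The average load is at most 1, so some greedy group has final load at most 1. Let $b$ be the score of its opener, and choose $c$ with $\ell_{c-1}\le b<\ell_c$.

By Observation 11, and since $d_j=0$ for $j\ge0$, its $K+1$ followers have scores at least $d_c,\dots,d_{c+K}$ respectively. Thus $b+\ell_{c+K+1}-\ell_c\le1$, that is,

$$\ell_{c+K+1}\le1+(\ell_c-b).\tag{7}$$

Let $a\ge c$ be the least index with $\ell_{a+K+1}\ge1$. Note that every $d_j$ is at most $s_{m+1}\le\min(\frac12,b)$.

*Case 1: $a=c$.* We have $\ell_c-b\le d_{c-1}\le\min(\frac12,b)$. Hence $\ell_c-b\le\frac12\min(1,\ell_c)$, and (7) gives the claim.

*Case 2: $a>c$.* By minimality, $\ell_{a+K+1}<1+d_{a+K}\le1+d_c$. Also $d_c\le\frac12$ and $\ell_a\ge\ell_c+d_c\ge b+d_c\ge2d_c$. The claim follows. ∎

Fix $a$ as in Claim 13. By concavity and $\ell_{a+K+1}\ge1$,

$$(1-\ell_{a+h})^+\le(1-\ell_a)^+\Big(1-\frac h{K+1}\Big)\qquad(1\le h\le K+1),$$

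and the left side vanishes for larger $h$. The factors $1-\frac h{K+1}$ sum to $K/2$. So Claim 12 gives

$$L-\ell_{a+K+1}=\sum_{j\ge a+K+1}d_j\le\frac1K\sum_{h\ge1}(1-\ell_{a+h})^+\le\frac12(1-\ell_a)^+.$$

Together with Claim 13, this yields

$$L\le1+\frac12\min(1,\ell_a)+\frac12(1-\ell_a)^+=\frac32.$$

The value of the supremum follows from Theorem 8. ∎

## 6 Conclusions

We determined the best constants that GREEDY can guarantee for groups of a prescribed size. They are $1-1/e$ for the minimum load and $\frac32$ for the maximum load. Both differ from the classical constants $\frac34$ and $\frac43$ that hold for $k=3$ and for unrestricted groups.

Some finer questions remain open. For $4\le k\le16$ our bounds give only $\frac23\le r_k\le\rho_k$, and we conjecture that $r_k=\min(\frac34,\rho_k)$ for every $k\ge3$. For the maximum load we have determined each $R_k$ only to within $1/k$. Finally, our instances use $k^{k-2}$ groups, and we do not know the exact ratios for a given number of groups.
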